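\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fy}{\mathfrak{y}}

\title{Misspecification makes Wide Neural Networks Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Sudijono showed that a constant is never the best-fitting neural network unless it is the true regression function, and they linked this to the failure of identifiability at constants. We ask whether any non-identifiable network can be a best fit without being exact. For sigmoid networks of fixed depth on $\R^p$, we prove that this is impossible once the hidden layers have width $C^p$: every best fit to a misspecified problem is then identifiable up to finitely many symmetries, and has invertible Fisher information. We also prove that, with three or more hidden layers, exponential width is necessary.
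\end{abstract}

\section{Introduction}

Let $X\in\R^p$ be a covariate and $Y\in\R$ a response, and fit a neural network $f_\theta$ of fixed architecture by minimizing $\E[(Y-f_\theta(X))^2]$. Call a minimizer a \emph{best fit}, and call it \emph{exact} if $f_\theta(X)=\E[Y|X]$ almost surely. Chatterjee and Sudijono \cite{CS} prove that a constant best fit is always exact. They also prove that this property fails for smooth models that are locally and strongly identifiable at the constant.

Constants are not the only places where a network loses identifiability. One redundant neuron in any layer is enough. This suggests a question: \emph{can a non-identifiable network be a best fit without being exact?}

The difficulty comes from depth. Consider
\[
f_\theta(x)=\gamma+a_1\sigma(u_1\cdot H(x)+b_1)+a_2\sigma(u_2\cdot H(x)+b_2),\qquad x\in\R^2,
\]
where $H$ is the first hidden layer. Suppose that $a_2=0$, that $H$ depends only on $x_1$, and that the residual has conditional mean zero given $X_1$. The unused neuron is uncorrelated with the residual for every choice of $(u_2,b_2)$. To let it see $x_2$ we must move the first layer, and that damages the part of the network that already fits well.

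Our first result says that the trade is always worthwhile if the layers are wide enough. Our second says that the width required is exponential in $p$. Let $W(p,D)$ be the least $w$ with the following property: in every sigmoid network with $D$ hidden layers, the first $D-1$ of which have width at least $w$, every best fit is exact or identifiable up to symmetry. Theorems \ref{thm:wide} and \ref{thm:narrow} combine as follows, under the standing assumptions of Section \ref{sec:setup}.

\begin{proposition}[The critical width]
For each $D\ge3$ there is a constant $C_D$ such that, for all $p\ge49$,
\[
24^{\lfloor (p-1)/48\rfloor}<W(p,D)\le C_D^{\,p}.
\]
The upper bound holds for all $p\ge 1$ and $D\ge1$.
\end{proposition}

\section{Results}

\subsection{Setup}\label{sec:setup}

Let $\sigma(t)=1/(1+e^{-t})$. An affine change of parameters gives the same results for $\tanh$. A network with widths $w_0=p,w_1,\dots,w_D$ is defined by $H^{(0)}(x)=x$ and
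\[
z^{(\ell)}=W^{(\ell)}H^{(\ell-1)}+b^{(\ell)},\qquad H^{(\ell)}=\sigma(z^{(\ell)}),\qquad f_\theta=z^{(D+1)}\in\R.
\]
The parameter $\theta$ lists all weights and biases and is unconstrained. The entries of $z^{(\ell)}$ are the \emph{preactivations} of layer $\ell$. We always assume that $X$ has a density, $\E|X|^4<\infty$ and $\E Y^2<\infty$. The norm of $L^2$ of the law of $X$ is written $\|\cdot\|$, and $\lesssim$ denotes an inequality up to a constant factor.

A hidden neuron is \emph{idle} if its outgoing weights vanish. It is \emph{redundant} if it is idle, or its incoming weights vanish, or its incoming weights and bias agree up to a common sign with those of another neuron in its layer. Since $\sigma(-t)=1-\sigma(t)$, a redundant neuron can be made idle without changing $f_\theta$, by adjusting the next layer. We call $\theta$ \emph{irreducible} if no neuron is redundant.

The \emph{symmetries} of a network are the permutations and sign changes of its hidden neurons. It is known that $\theta$ is irreducible if and only if $f_\theta$ determines $\theta$ up to symmetry, and if and only if the Fisher information $\E[\nabla_\theta f_\theta(X)\nabla_\theta f_\theta(X)^\top]$ is invertible. For one hidden layer these facts are due to Sussmann \cite{Sus} and Fukumizu \cite{Fuk}. For general depth they are due to Vla\v ci\'c and B\"olcskei \cite{VB}, following Fefferman \cite{Fef}, and to Grohs and Tr\"odler \cite{GT}.

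\subsection{Best Fits in Wide Networks Are Exact or Identifiable}

\begin{theorem}\label{thm:wide}
Let $K=(p+1)(4D)^D$, and suppose that
\begin{equation}\label{eq:wide}
w_\ell\ge\binom{K+2p}{2p+1}+p\qquad\text{for }1\le\ell\le D-1.
\end{equation}
Then, for every $(X,Y)$, each best fit is exact or irreducible. In particular, if $\E[Y|X]$ lies outside the model, then every best fit is identifiable up to symmetry and has invertible Fisher information.
\end{theorem}

The right side of \eqref{eq:wide} is at most $C_D^{\,p}$. The proof compares two estimates. Moving the early layers of a best fit by $\e$ costs only $O(\e^2)$ in risk. An idle neuron must therefore be unable to find a correlation larger than $O(\e)$ in the new features.

\begin{lemma}\label{lem:half}
Let $\theta_0$ be a best fit with an idle neuron in layer $m+1$, where $0\le m\le D-1$. Let $G(x)$ be the derivative of the output with respect to one entry of $z^{(m+2)}$, evaluated at $\theta_0$ and $x$. Define the signed measure
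\[
\mu(S)=\E\big[(Y-f_{\theta_0}(X))\,G(X)\,\mathbf 1_S(X)\big].
\]
For each $\Phi\in C_c^\infty(\R^N)$ there is a constant $C$ such that
\[
\Big|\int\Phi\big(A(H^{(m)}_{\theta'}(x))\big)\,\mu(dx)\Big|\le C\,|\theta'-\theta_0|
\]
for all affine maps $A:\R^{w_m}\to\R^N$ and all $\theta'$ with $|\theta'-\theta_0|\le1$ that differ from $\theta_0$ only in the first $m$ layers.
\end{lemma}

The constant does not depend on $A$, so we may magnify the features as much as we like. The second lemma uses this freedom to isolate a set of inputs whose volume is much larger than $\e$. It applies however much information the original layers discard.

\begin{lemma}[Localization]\label{lem:local}
Assume \eqref{eq:wide}, and fix any $\theta_0$ and $0\le m\le D-1$. For almost every $x_0\in\R^p$ there are constants $c,C,N$ with the following property. For all small $\delta>0$, with $\e=\delta^{p+1}$, there are a parameter $\theta'$ and an affine map $A:\R^{w_m}\to\R^N$ such that $\theta'$ differs from $\theta_0$ only in the first $m$ layers, $|\theta'-\theta_0|\le C\e$, and
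\[
\big|A(H^{(m)}_{\theta'}(x))\big|\ \begin{cases}\le1&\text{if }|x-x_0|\le c\delta,\\ \ge2&\text{if }C\delta\le|x-x_0|\le1/\e.\end{cases}
\]
\end{lemma}

The idea is that the outputs of a wide layer lie on a manifold of large codimension, so some hyperplanes touch that manifold to very high order. A faint signal placed in the normal directions of these hyperplanes can be read off linearly.

Testing optimality with an unused neuron is an old device; see Fukumizu and Amari \cite{FA} and Haeffele and Vidal \cite{HV}. The use of half-spaces as tests follows \cite{CS}. With the earlier layers held fixed, this device gives only Corollary \ref{cor:cal} below. Lemma \ref{lem:local} is what passes from the features back to $X$.

\subsection{A Converse to Theorem \ref{thm:wide}}

One might expect width of order $p$ to suffice, since such layers can already carry all the information in $X$. It does not.

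\begin{theorem}\label{thm:narrow}
Let $D\ge3$, $p\ge49$ and $X\sim N(0,I_p)$. Fix widths
\[
w_1,\dots,w_{D-3}\ge p,\qquad w_{D-1}\le24^{\lfloor(p-1)/48\rfloor},\qquad w_D\ge2 .
\]
For all sufficiently large $w_{D-2}$ there is a bounded function $g$ such that $Y=g(X)$ has a best fit which is not exact and contains an idle neuron.
\end{theorem}

The first step is a criterion for a network with an idle neuron to be a global minimizer.

\begin{lemma}\label{lem:crit}
Let $D\ge2$, $w_D\geq 2$, $X\sim N(0,I_p)$ and $Q=[0,1]^p$. Let $\theta_0$ be irreducible with widths $w_1,\dots,w_{D-1},w_D-1$, and suppose that its first layer does not depend on $x_p$. Suppose that $H=H^{(D-1)}_{\theta_0}$ satisfies:
\begin{enumerate}
\item[(a)] $\vol\{x\in Q:|\nu\cdot H(x)-t|\le\e\}\le C\e$ for all unit vectors $\nu$, all $t\in\R$ and all $\e>0$;
\item[(b)] $H(Q)$ lies in the interior of the convex hull of $H(\R^p)$.
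\end{enumerate}
Then there is a bounded $h$ with $\|h\|>0$ such that $f_{\theta_0}$ is a best fit to $Y=f_{\theta_0}(X)+h(X)$ among all networks with widths $w_1,\dots,w_D$.
\end{lemma}

Condition (a) excludes the high-order contact used in Lemma \ref{lem:local}. The second step shows that exponentially many features can satisfy it.

\begin{lemma}\label{lem:spread}
For the widths in Theorem \ref{thm:narrow}, some $\theta_0$ satisfies the hypotheses of Lemma \ref{lem:crit}.
\end{lemma}

\subsection{Examples}

For wide networks we obtain a complete list of the functions that misspecified least squares can select.

\begin{corollary}[Wide networks]\label{cor:iff}
Assume \eqref{eq:wide}, and let the density of $X$ be positive on some ball. A parameter is an inexact best fit for some $Y$ if and only if it is irreducible.
\end{corollary}

Without any assumption on the widths, a weaker alternative survives.

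\begin{corollary}[Arbitrary widths]\label{cor:cal}
A best fit $\theta$ with a redundant neuron in layer $m+1$ satisfies $f_\theta(X)=\E[Y|H^{(m)}_\theta(X)]$. Hence every best fit is irreducible or is calibrated, in the sense that $\E[Y|f_\theta(X)]=f_\theta(X)$.
\end{corollary}

For one hidden layer, \eqref{eq:wide} imposes no condition. For two hidden layers and $p\ge2$, the features $H(x)=(\sigma(x_1),\dots,\sigma(x_{p-1}))$ satisfy (a) and (b), so $p\le W(p,2)\le C_2^{\,p}$. We have not determined the order of $W(p,2)$.

\section{Discussion}

In \cite{CS}, non-identifiability is what lets a network improve on the constant predictor. Theorem \ref{thm:wide} shows that, in a wide architecture, the same holds at every non-identifiable point. Such a point can be improved unless it is exact, so a misspecified optimum is never one of them. A linear analogue is that the best approximation of rank at most $k$ to a matrix of larger rank has rank exactly $k$.

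This bears on two statistical theories. White's analysis of misspecified networks \cite{Whi} assumes that redundant units are absent at the optimum. For wide networks, that part of the hypothesis is automatic. Singular learning theory \cite{Wat} studies optima with degenerate Fisher information. For wide networks with unconstrained weights, a global optimum of this kind requires the regression function to lie exactly in the model. We make no claim about the Hessian of the risk, which under misspecification differs from the Fisher information.

The critical width is far larger than the thresholds for universal approximation by deep networks, which are linear in $p$ \cite{HS,Joh}. Those results choose all the layers freely. Here the layers already serve an optimal fit, and can be moved only slightly.

Our results concern global minimizers. The class of networks is not closed \cite{PRV}, so a best fit need not exist. Theorem \ref{thm:wide} can be read without reference to existence: every inexact network with a redundant neuron is strictly beaten by another of the same architecture. The improving neuron may need very large weights, and we do not show that gradient descent finds it.

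\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:half}]
Suppose that $|\theta'-\theta_0|\le\e\le1$ with $\e>0$, and put $H=H^{(m)}_{\theta'}$. The moment assumptions make the risk $C^2$ in $\theta$. Its gradient vanishes at $\theta_0$, so the risk at $\theta'$ exceeds the minimum by $O(\e^2)$.

Starting from $\theta'$, give the idle neuron arbitrary incoming parameters $(\nu,b)$, and give it outgoing weight $a$ into the chosen entry of $z^{(m+2)}$. The output changes by
\[
a\,\sigma(\nu\cdot H(x)+b)\,G(x)+O\big(a^2+|a|\e(1+|x|)\big),
\]
uniformly in $(\nu,b)$. Also $|f_{\theta'}(x)-f_{\theta_0}(x)|\lesssim\e(1+|x|)$. Optimality of $\theta_0$ gives, for $|a|\le1$,
\[
2a\int\sigma(\nu\cdot H+b)\,d\mu\le C(\e^2+a^2).
\]
Take $a=\pm\e$ and let the sigmoid tend to a step function. We obtain
\begin{equation}\label{eq:half}
|\mu\{x:\nu\cdot H(x)>t\}|\le C\e\qquad\text{for all }\nu,t .
\end{equation}

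Fourier inversion in polar coordinates gives
\[
\Phi(y)=\int_{S^{N-1}}g_\omega(\omega\cdot y)\,d\omega,\qquad g_\omega(t)=(2\pi)^{-N}\int_0^\infty\widehat\Phi(s\omega)e^{ist}s^{N-1}\,ds .
\]
The function $s^N\widehat\Phi(s\omega)\mathbf 1_{s>0}$ and its weak derivative are bounded in $L^2(\R)$, uniformly in $\omega$. By Plancherel and Cauchy--Schwarz, $\int|g_\omega'|$ is uniformly bounded. Since $g_\omega(u)=\int g_\omega'(t)\mathbf 1_{u>t}\,dt$, the lemma follows by integrating \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Put $q=p+1$ and $F_k(x)=H^{(k)}_{\theta_0}(x)-H^{(k)}_{\theta_0}(x_0)$. We begin with three observations. The first two use the o-minimality of the real exponential field \cite{Wil} and the dimension theory of definable sets \cite{vdD}.

First, the image $M_k=H^{(k)}_{\theta_0}(\R^p)$ is definable. Its dimension $r\le p$ is the generic rank of the analytic map $H^{(k)}_{\theta_0}$. Outside a definable subset of dimension less than $r$, it is locally an $r$-dimensional $C^K$ submanifold. The preimage of that subset is definable and has empty interior, so it is null. We choose $x_0$ outside these null sets for all $k\le m$.

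Second, there is a linear map $\pi_k:\R^{w_k}\to\R^q$ with $|\pi_kF_k(x)|\gtrsim|F_k(x)|$ for all $x$. Indeed, the closure of the set of unit vectors $F_k(x)/|F_k(x)|$ is compact and has dimension at most $p<q$. The kernel of a generic $\pi_k$ misses it.

Third, let $g$ be a $C^K$ map from a neighborhood of $0$ in $\R^{d}$, $d\le2p+1$, into $\R^{w_i}$, where $1\le i\le m$. Then there are vectors $\nu_1,\dots,\nu_q\in[-1,1]^{w_i}$ and indices $j_1,\dots,j_q$ such that
\begin{equation}\label{eq:contact}
\nu_a\cdot(g(v)-g(0))=O(|v|^K),\qquad(\nu_a)_{j_b}=\mathbf 1_{a=b}.
\end{equation}
The first requirement imposes at most $\binom{K+2p}{2p+1}-1$ linear conditions, so by \eqref{eq:wide} it has $q$ independent solutions. Arrange them as the rows of a matrix, and multiply on the left by the inverse of a $q\times q$ submatrix with largest absolute determinant. Cramer's rule bounds the resulting entries by $1$. The constant in \eqref{eq:contact} depends only on the dimensions and the $C^K$ norm of $g$.

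Let $\Omega=\{x:|x-x_0|\le1/\e\}$ and $B_k=(4D)^{m-k}$. We prove the following by downward induction on $k$.

\smallskip
\noindent\emph{Claim $k$.} For small $\delta$ there are $\theta'=\theta_0+O(\e)$, differing from $\theta_0$ only in layers $k+1,\dots,m$, and an affine map $A$ into a space of fixed dimension, with linear part $O(\e^{-B_k})$, such that along any sequence $\delta\to0$, $x\in\Omega$,
\begin{align*}
x-x_0=o(\delta)&\ \Longrightarrow\ A(H^{(m)}_{\theta'}(x))=o(1),\\
A(H^{(m)}_{\theta'}(x))=O(1)&\ \Longrightarrow\ F_k(x)=O(\delta).
\end{align*}

Claim $0$ implies the lemma. Claim $m$ holds with $\theta'=\theta_0$ and $A(y)=(y-H^{(m)}_{\theta_0}(x_0))/\delta$.

Assume Claim $k$ with $k\ge1$, and put $\eta=\e^{B_k+2}$. We change layers $k,\dots,m$ of $\theta'$ in turn, each by $O(\eta)$, to obtain $\theta''$. The changes will not depend on $x$. We compute their effect at points $x\in\Omega$ with $F_k(x)=O(\delta)$. Below, $\Lambda$ denotes a diagonal matrix whose diagonal entries lie between two positive constants. It may depend on $x$ and $\delta$, and may change from line to line.

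\emph{Layer $k$.} Let $\gamma$ be a $C^K$ parametrization of $M_k$ near $\gamma(0)=H^{(k)}_{\theta_0}(x_0)$. Then $H^{(k)}_{\theta_0}(x)=\gamma(s)$ with $s=O(\delta)$. Apply \eqref{eq:contact} to $\gamma$, and add $\eta(\pi_{k-1}F_{k-1}(x))_a$ to the preactivation of neuron $j_a$. This is an affine function of the previous layer, so it amounts to a change of size $O(\eta)$ in the parameters. On $\Omega$ the added term is $O(\eta/\e)$. The preactivations are bounded because $\gamma(s)$ stays in a compact subset of $(0,1)^{w_k}$. By the mean value theorem, the new output of layer $k$ is
\[
g_k(v):=\gamma(s)+\sum_at_ae_{j_a},\qquad v=(s,t)=O(\delta),\qquad t=\eta\Lambda\pi_{k-1}F_{k-1}(x).
\]
The affine map $L_k(y)=(\nu_a\cdot(y-\gamma(0)))_{a\le q}$ satisfies $L_k(g_k(v))=t+O(\delta^K)$.

\emph{Later layers.} Suppose that the new output of layer $i<m$ is $g_i(v)$, where $g_i$ has $C^K$ norm bounded uniformly in $\delta$. Suppose also that $L_i$ is affine with bounded coefficients and
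\begin{equation}\label{eq:relay}
L_i(g_i(v))=\eta^{i-k}\Lambda t+O(\delta^K).
\end{equation}
Let $\tilde g(v)$ be the result of applying layer $i+1$ of $\theta'$ to $g_i(v)$. Apply \eqref{eq:contact} to $\tilde g$, and add $\eta(L_i(H^{(i)}))_a$ to the preactivation of neuron $j_a$ in layer $i+1$. Call the new output $g_{i+1}(v)$, and set $L_{i+1}(y)=(\nu_a\cdot(y-\tilde g(0)))_{a\le q}$. The mean value theorem gives
\[
L_{i+1}(g_{i+1}(v))=\eta\Lambda L_i(g_i(v))+O(\delta^K),
\]
which is \eqref{eq:relay} for $i+1$.

Now set $A'=\delta^{-1}\eta^{-(m-k+1)}L_m$. The scalar factor is at most $\e^{-1-D(B_k+2)}\le\e^{-B_{k-1}}$, and $\delta^K=o(\e^{B_0})$. Hence
\begin{equation}\label{eq:read}
A'(H^{(m)}_{\theta''}(x))=\delta^{-1}\Lambda\pi_{k-1}F_{k-1}(x)+o(1)\quad\text{when }x\in\Omega,\ F_k(x)=O(\delta).
\end{equation}
On all of $\Omega$, replacing $\theta'$ by $\theta''$ changes $H^{(m)}$ by $O(\eta/\e)$, and so changes $A(H^{(m)})$ by $O(\e)$. Both implications of Claim $k$ therefore hold for $\theta''$. Together with \eqref{eq:read}, they prove Claim $k-1$ for $\theta''$ and the map $(A,A')$.
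\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Let $\theta_0$ be a best fit with a redundant neuron in layer $m+1$. We may assume that the neuron is idle. If $f_{\theta_0}$ is constant, it is exact by \cite[Theorem 2.1]{CS}, which states that the optimal risk is below $\operatorname{Var}(Y)$ whenever $\E[Y|X]$ is nonconstant. Otherwise the chain rule lets us choose $G\not\equiv0$ in Lemma \ref{lem:half}. Since $G$ is analytic, $G(X)\ne0$ almost surely.

Let $\psi$ be the density of $\mu$, and let $x_0$ be a Lebesgue point of $\psi$ at which Lemma \ref{lem:local} holds. Choose a smooth $\Phi$ with values in $[0,1]$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. Put $\chi=\Phi(A(H^{(m)}_{\theta'}))$. Lemma \ref{lem:half} gives $\int\chi\,d\mu=O(\e)$. The region $|x-x_0|>1/\e$ contributes $O(\e^2)$, by the Cauchy--Schwarz and Markov inequalities. Therefore
\[
\psi(x_0)\int_{|x-x_0|\le C\delta}\chi(x)\,dx=O(\delta^{p+1})+o(\delta^p).
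\]
The integral is at least a constant times $\delta^p$, so $\psi(x_0)=0$. Thus $\mu=0$, and $\E[Y|X]=f_{\theta_0}(X)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cal}]
The constant case is as above. Otherwise make the neuron idle, choose $G\not\equiv0$, and let $\e\to0$ in \eqref{eq:half} with $\theta'=\theta_0$. By the Cram\'er--Wold theorem, the image of $\mu$ under $H^{(m)}$ is zero. Both $G$ and $f_\theta$ are functions of $H^{(m)}$, and $G(X)\neq0$ almost surely. This gives the first assertion, and the tower property gives the second.
\end{proof}

\subsection{Proof of the converse theorem}

Theorem \ref{thm:narrow} follows from Lemmas \ref{lem:crit} and \ref{lem:spread} by appending an idle neuron to $\theta_0$. To prove global optimality we must control competitors whose weights diverge, and the next two lemmas do this.

Define rings of real analytic functions on $\R^p$ as follows: $E_{-1}=\R$, $E_0=\R[x]$, and $E_{j+1}$ is generated by $E_j$ and all $e^g,\sigma(g)$ with $g\in E_j$. Let $U_j$ be the space of finite sums $\sum ae^g$ with $a,g\in E_j$.

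\begin{lemma}\label{lem:indep}
Let $j\ge0$, and let $z_1,\dots,z_k\in E_j\setminus E_{j-1}$ be distinct up to sign. Let $P_1,\dots,P_k$ be polynomials in one variable with coefficients in $E_j$. If $\sum_iP_i(\sigma(z_i))\in U_j$, then no $P_i$ has positive degree.
\end{lemma}

\begin{proof}
We use Ax's theorem \cite{Ax} in the following form. If analytic functions $y_1,\dots,y_n$ on $\R^p$ are $\Q$-linearly independent modulo constants, then $\R(x,y,e^y)$ has transcendence degree at least $p+n$ over $\R$.

Let $g_1,\dots,g_s\in E_j$ be $\Q$-independent modulo $E_{j-1}$. Any finite subset of $E_j$ containing them lies in a field $F=\R(x,e^{y_1},\dots,e^{y_l})$ with $y_i\in E_{j-1}\cap F$. If the $y_i$ have $\Q$-rank $n$ modulo constants, then $F$ has transcendence degree at most $p+n$. By Ax's theorem, $F(e^{g_1},\dots,e^{g_s})$ has transcendence degree at least $p+n+s$. So the $e^{g_i}$ are algebraically independent over $E_j$.

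It follows that in any identity $\sum ae^g=0$ with $a,g\in E_j$, the terms from each class of $g$ modulo $E_{j-1}$ sum to zero separately. To see this, take a basis of the free abelian group generated by the classes. Choose a linear functional $c$ on $E_j$ that vanishes on $E_{j-1}$ and at no $z_i$. The identity then remains true when every $g$ is replaced by $g+c(g)s$, for any real $s$.

Apply this to the hypothesis after clearing denominators. For each fixed $x$, we find that
\[
s\longmapsto\sum_iP_i\big(\sigma(z_i(x)+c(z_i)s)\big)
\]
extends to an entire function. By changing signs we may assume that all $c(z_i)>0$. Choose $x$ so that the $z_i(x)$ are distinct and the leading coefficients of the nonzero $P_i$ do not vanish. If some $P_i$ has positive degree, take such an $i$ with $c(z_i)$ largest. Its term has a pole at $s=(\pi\sqrt{-1}-z_i(x))/c(z_i)$, and no other term does. This is a contradiction.
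\end{proof}

Let $\theta_0$ be irreducible. By Lemma \ref{lem:indep} and induction, its preactivations in layer $\ell$ lie in $E_{\ell-1}\setminus E_{\ell-2}$ and are distinct up to sign, and the functions $1,H^{(\ell)}_1,\dots,H^{(\ell)}_{w_\ell}$ are linearly independent.

The lemma also recovers the invertibility of the Fisher information \cite{GT}. A directional derivative in $\theta$ of an entry of $z^{(\ell+1)}$ has the form
\begin{equation}\label{eq:tangent}
\dot b+\sum_j\big(\dot a_j\sigma(z_j)+a_j\dot z_j\sigma'(z_j)\big),\qquad \dot z_j\in E_{\ell-1},\quad\sigma'=\sigma-\sigma^2,
\end{equation}
where the $z_j$ are the preactivations of layer $\ell$. If it vanishes, then $\dot b$, all $\dot a_j$ and all $a_j\dot z_j$ vanish. Descending from the output shows that the direction is zero.

The next lemma allows the competing networks to be wider than $\theta_0$. For one hidden layer and equal widths it is due to Bioli, Gonnella, Marcati and Pichi \cite{BGMP}. The expansions in the proof are modelled on logarithmic-exponential series \cite{DMM}, and Step 2 uses the classical Grauert--Hironaka division algorithm.

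\begin{lemma}\label{lem:limit}
Let $\theta_0$ be irreducible. Let $f_n$ be networks of the same depth and any fixed widths, with $f_n\to f_{\theta_0}$ almost everywhere on a ball. Then, along a subsequence and on a smaller ball, every hidden preactivation of $\theta_0$ is, up to sign, the uniform limit of a preactivation of $f_n$ in the same layer.
\end{lemma}

\begin{proof}
\emph{Step 1: expansions.} A \emph{restriction} is a passage to a subsequence and a smaller closed ball $B$. Limits are uniform on $B$ unless stated otherwise, and identities hold for large $n$. A sequence of functions is \emph{scalar} if each term is a constant function.

A \emph{scale} is a multiplicative group $\fM$ of sequences of positive functions that contains all positive scalar sequences and has the following property. For each non-scalar $\fm\in\fM$, every restriction has a further restriction on which $\fm\to0$ or $\fm\to\infty$. Thus, after restriction, any element of $\fM$ tends to $\infty$ or has the form $c$ or $c\pm\fy$, where $c\in\R$, $\fy\in\fM$ and $\fy\to0$.

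Let $V$ be a vector space of analytic functions on $\R^p$. A \emph{series over $V$} is a power series $\Phi(y)=\sum_\alpha\phi_\alpha y^\alpha$ in finitely many variables, with $\phi_\alpha\in V$ and $\sup_B|\phi_\alpha|\le C^{1+|\alpha|}$. Write $\Phi_x$ for the real power series obtained by evaluating the coefficients at $x$. An \emph{$(\fM,V)$-expansion} of a sequence $F$ is an identity
\[
F=\fm\,\Phi(\fy_1,\dots,\fy_k),\qquad\fm,\fy_i\in\fM,\quad\fy_i\to0 .
\]
A linear combination of such sequences, with scalar sequences as coefficients, has an expansion after restriction: factor out the largest prefactor.

\emph{Step 2: a dichotomy.} We show that, after restriction, a sequence $F$ with an $(\fM,V)$-expansion either tends to $+\infty$ or $-\infty$, or has an expansion with $\fm=1$. In the second case it converges to an element of $V$.

Define the degree of $y^\alpha$ to be the class of $\fy^\alpha$ in $\fM$ modulo scalar sequences. If a convergent real series $g$ is homogeneous for this grading, then $g(\fy)$ is a scalar sequence times an element of $\fM$. Let $J$ be the ideal generated by the homogeneous components of all $\Phi_x$, $x\in B$, in the Noetherian ring of convergent series. Finitely many components $h_1,\dots,h_l$ generate $J$, and $J$ contains the homogeneous components of its elements. We may assume $J\neq0$. We claim that
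\begin{equation}\label{eq:div}
\Phi=\sum_ig_i\Psi_i
\end{equation}
for finitely many homogeneous $g_i\in J$ and series $\Psi_i$ over $V$.

Fix a linear form $L(\alpha)$ with positive, $\Q$-independent coefficients. The leading exponent of a series is the exponent in its support with least $L$. By Dickson's lemma there are finitely many homogeneous $g_i\in J$, with leading terms $y^{\alpha_i}$, such that the leading monomial of every nonzero element of $J$ is divisible by some $y^{\alpha_i}$. Use the norm $\sum_\alpha\sup_B|\phi_\alpha|\rho^{L(\alpha)}$. For small $\rho$, the norm of $\Phi$ is finite and that of $g_i-y^{\alpha_i}$ is at most $\rho^{L(\alpha_i)}/2$.

Rewrite each monomial of $\Phi$ of the form $y^{\alpha_i+\beta}$ as $y^\beta g_i-y^\beta(g_i-y^{\alpha_i})$, and repeat on the subtracted terms. Each round halves the norm of what remains to be treated, and raises its $L$-order by at least a fixed amount. The process therefore converges to $\Phi=\sum g_i\Psi_i+R$. Each coefficient receives finitely many contributions, so it lies in $V$. No monomial of $R$ is divisible by any $y^{\alpha_i}$, while $R_x\in J$ for all $x\in B$. Hence $R=0$, proving \eqref{eq:div}.

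After restriction, either all $h_j(\fy)$ vanish, in which case $F=0$, or one of them, $h(\fy)$, is nonzero and dominates the others up to a constant. The ratios $g_i(\fy)/h(\fy)$ are then bounded. After restriction they converge to constants $c_i$, and $c_i=0$ unless $g_i$ and $h$ have the same degree. So \eqref{eq:div} gives a new expansion of $F$, with prefactor $|h(\fy)|$ and constant term $\pm\phi$, where $\phi=\sum_ic_i\Psi_i(0)$.

Say that $h$ is a component of $\Phi_{x'}$. Evaluate \eqref{eq:div} at $x'$, take the component with the degree of $h$, substitute $\fy$, and divide by $h(\fy)$. In the limit we get $\phi(x')=1$. Since $\phi$ is analytic, it has no zero on some smaller ball. The dichotomy now follows by applying Step 1 to the prefactor.

\emph{Step 3: expanding the neurons.} We construct scales $\fM_0\subset\dots\subset\fM_D$ such that the outputs of layer $\ell$ of $f_n$ have $(\fM_\ell,E_\ell)$-expansions. Each scale is $\exp\fL$, where $\fL$ is the $\Q$-span of the scalar sequences and some preactivations. Initially $\fL$ contains only the scalar sequences.

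Treat the preactivations $z$ of layer $\ell$ one at a time. After restriction, any element of $\fL+\Q z$ has an $(\fM_{\ell-1},E_{\ell-1})$-expansion. If $z-\lambda$ is bounded on some restriction for some $\lambda\in\fL$, pass to that restriction. Otherwise adjoin $z$ to $\fL$ and put $\lambda=z$. In the latter case $\exp\fL$ is still a scale: each new element of $\fL$ is unbounded on every restriction, so by Step 2 it tends to $\pm\infty$ on a further one.

In both cases Step 2 gives $z=\lambda+Z(\fy)$, with $Z$ a series over $E_{\ell-1}$. Write $\zeta=Z(0)$. After restriction, there are two possibilities.
\begin{itemize}
\item $\lambda$ is a convergent scalar sequence. We absorb it into $Z$, so that $z\to\zeta$, and call the neuron \emph{convergent}. Taylor expansion writes $\sigma(z)$ as a series over $E_{\ell-1}[\sigma(\zeta)]$.
\item $e^{\lambda}\to0$ or $e^{-\lambda}\to0$. The geometric series writes $\sigma(z)$ as a series over $U_{\ell-1}$, with this small sequence as an extra variable.
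\end{itemize}
Let $\fM_\ell$ be the scale obtained at the end of the layer. All outputs of the layer have $(\fM_\ell,V_\ell)$-expansions, where
\[
V_\ell=U_{\ell-1}+\sum_{\text{convergent neurons}}E_{\ell-1}[\sigma(\zeta)]\ \subset\ E_\ell .
\]

\emph{Step 4: matching.} Suppose that a sequence of affine combinations of the outputs of layer $\ell$ converges almost everywhere on $B$ to $b+\sum_ja_j\sigma(z_j)$, where the $z_j$ are the preactivations of $\theta_0$ in that layer. By Step 2 the limit lies in $V_\ell$. By Lemma \ref{lem:indep}, each $z_j$ with $a_j\ne0$ equals $\pm\zeta$ for some convergent neuron. Apply this first to the output, then to the matched preactivations in layer $D$, and so on. No neuron of $\theta_0$ is idle, so all are reached.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
Write $f_0=f_{\theta_0}$, and let $T$ be the span of the entries of $\nabla_\theta f_{\theta_0}$. Choose a bounded $h$ with $\|h\|>0$ that is supported in $Q$, is orthogonal to $T$, and satisfies $\E[h(X)|X_1,\dots,X_{p-1}]=0$. It suffices to find $C$ such that
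\begin{equation}\label{eq:prox}
\E[h(X)(f-f_0)(X)]\le C\|f-f_0\|^2
\end{equation}
for all networks $f$ with widths $w_1,\dots,w_D$. The lemma then holds with $h/(2C)$.

Suppose that $f_n$ violates \eqref{eq:prox} with $C=n$. Then $\|f_n-f_0\|\to0$. We pass to subsequences freely. By Lemma \ref{lem:limit}, after applying symmetries, all hidden neurons of $f_n$ converge on a ball to those of $\theta_0$, apart from one extra neuron in layer $D$. Their incoming weights and biases converge too, by linear independence in the preceding layer. Let $H_n$ be the output of layer $D-1$ of $f_n$. Let $z_{j,n}\to z_j$ be the matched preactivations in layer $D$, and write the extra one as
\[
u_n=\lambda_n\nu_n\cdot H_n+b_n,\qquad\lambda_n\ge0,\quad|\nu_n|=1,\quad\nu_n\to\nu .
\]

We will write $f_n=f_{\theta_n}+\kappa_ns_n$. Here $\theta_n$ has the architecture of $\theta_0$ and its hidden layers converge to those of $\theta_0$, while $\kappa_n\in\R$ and
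\begin{equation}\label{eq:s}
\|s_n\|\lesssim1,\qquad\operatorname{dist}(s_n,T)\gtrsim1,\qquad|\E[h(X)s_n(X)]|\lesssim|\theta_n-\theta_0| .
\end{equation}
If the extra neuron is constant or duplicates another, we absorb it and omit the term $\kappa_ns_n$.

Such a representation gives a contradiction. Because the network is linear in its output layer, the error in linearizing $f_{\theta_n}$ at $\theta_0$ has norm both $o(|\theta_n-\theta_0|)$ and $O(|\theta_n-\theta_0|^2)$. Invertibility of the Fisher information and \eqref{eq:s} give $\|f_n-f_0\|\gtrsim|\theta_n-\theta_0|+|\kappa_n|$. Hence
\[
\E[h(X)(f_n-f_0)(X)]\lesssim|\theta_n-\theta_0|^2+|\kappa_n||\theta_n-\theta_0|\lesssim\|f_n-f_0\|^2 .
\]

In each case below, $s_n=S_n(H_n)$ for a function $S_n$. We have $\E[h(X)S_n(H(X))]=0$ and $\sup_Q|H_n-H|\lesssim|\theta_n-\theta_0|$. So the last bound in \eqref{eq:s} holds whenever the gradients of $S_n$ are uniformly bounded near $H(Q)$.

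\emph{Case 1: $\lambda_n$ is bounded, and the coefficients of $u_n$ stay away from those of every $\pm z_j$.} Change the sign of $u_n$ so that $b_n\le0$, and take
\[
s_n=\frac{\sigma(u_n)-\sigma(b_n)}{\lambda_n\sigma'(b_n)} .
\]
The gradients of $S_n$ are bounded, since $\sigma'(b+t)/\sigma'(b)\le e^{|t|}$. The sequence $s_n$ converges in $L^2$ to a nonconstant affine function of $\nu\cdot H$, of $e^{\lambda\nu\cdot H}$, or of $\sigma(\lambda\nu\cdot H+b)$. In the last case the argument of $\sigma$ differs from every $\pm z_j$. By \eqref{eq:tangent} and Lemma \ref{lem:indep}, the limit is not in $T$.

\emph{Case 2: the coefficients of $u_n$ converge to those of some $\pm z_j$.} We may assume that $u_n\to z_1$. Write $u_n-z_{1,n}=\tau_n\omega_n$, where $\tau_n\to0$ and $\omega_n$ is an affine function of $H_n$ with unit coefficient vector. Then $\omega_n\to\omega\not\equiv0$. Let $\alpha_n,\beta_n$ be the output weights of the two neurons, and put $a_n=\alpha_n+\beta_n$. With brackets denoting divided differences,
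\[
\alpha_n\sigma(z_{1,n})+\beta_n\sigma(u_n)=a_n\sigma(z_{1,n})+\beta_n\tau_n\,\omega_n\,\sigma[z_{1,n},u_n].
\]
The functions $1$, $\sigma(z_j)$ and $\omega\sigma'(z_1)$ are linearly independent by Lemma \ref{lem:indep}. Therefore $a_n$ has a nonzero limit and $\beta_n\tau_n\to0$. Put $z_n^*=z_{1,n}+\beta_n\tau_n\omega_n/a_n$, which converges to $z_1$. The error formula for linear interpolation gives
\[
\alpha_n\sigma(z_{1,n})+\beta_n\sigma(u_n)=a_n\sigma(z^*_n)+\frac{\alpha_n\beta_n\tau_n^2}{a_n}\,s_n,\qquad s_n=\omega_n^2\,\sigma[z_{1,n},u_n,z_n^*].
\]
Use $z_n^*$ as the preactivation in $\theta_n$. The gradients of $S_n$ are bounded, and $s_n\to\omega^2\sigma''(z_1)/2$. The limit is cubic in $\sigma(z_1)$, so it is not in $T$.

\emph{Case 3: $\lambda_n\to\infty$.} Write $u_n=\lambda_n(\nu_n\cdot H_n-t_n)$ with $t_n\to t\in[-\infty,\infty]$. Let $t_-$ and $t_+$ be the infimum and supremum of $\nu\cdot H$ on $\R^p$.

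If $t_-<t<t_+$, take $s_n=\sigma(u_n)$. It converges in $L^2$ to a nonconstant indicator, which is not in $T$ because the elements of $T$ are continuous. The function $S_n$ is an average of the indicators $\mathbf 1\{\nu_n\cdot y>\tau\}$ over $\tau$. By (a), replacing $H$ by $H_n$ changes each indicator on a subset of $Q$ of volume $O(|\theta_n-\theta_0|)$. This gives \eqref{eq:s}.

Otherwise, change signs so that $t\ge t_+$, and take $s_n=\sigma(u_n)/\|\sigma(u_n)\|$. For each $t'<t_+$ we have $\|\sigma(u_n)\|\gtrsim e^{\lambda_n(t'-t_n)}$. Hence
\[
S_n(y)\lesssim e^{\lambda_n(\nu_n\cdot y-t')},\qquad|\nabla S_n(y)|\lesssim\lambda_ne^{\lambda_n(\nu_n\cdot y-t')}.
\]
The first bound shows that $s_n\to0$ almost everywhere. So $s_n\to0$ weakly, and $\operatorname{dist}(s_n,T)\to1$. By (b) we may take $t'>\max_Q\nu\cdot H$, and the second bound then controls the gradients near $H(Q)$.
\end{proof}

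\begin{proof}[Proof of Lemma \ref{lem:spread}]
Put $r=p-1$, $k=\lfloor r/48\rfloor$ and $M=\binom{\lfloor r/2\rfloor}{k}$. Then $n:=w_{D-1}\le24^k\le M$. All functions in this proof depend on the first $r$ coordinates, and $Q$ now denotes $[0,1]^r$. Constants may depend on the architecture and on the choices in Step 1, but not on $\nu$ or $\delta$.

\emph{Step 1: the network.} Let $N=2M-1$. We use Kergin interpolation \cite{Ker,MM}, as Gass and Stecconi \cite{GS} do in their study of random critical points. For any $x^1,\dots,x^M\in Q$ there is a linear projection $\mathcal K$ from $C^N(Q)$ onto the polynomials of degree at most $N$ that preserves values and gradients at these points. Its norm is bounded independently of the points.

Choose the first $D-3$ layers so that $H^{(D-3)}$ embeds a neighborhood of $[0,2]^r$. To do so, let $r$ neurons in each layer pass on one coordinate each, and perturb generically. Sums of sigmoids approximate smooth functions in $C^N$ on compact sets \cite{HSW}. So if $w_{D-2}$ is large, we can choose layer $D-2$, without constant or duplicate neurons, such that the span $\mathcal V$ of $1$ and its outputs has two properties.

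First, there is a linear map $\iota$ from the polynomials of degree at most $N$ into $\mathcal V$, so close to the identity in $C^N(Q)$ that $\mathcal K\iota$ has a uniformly bounded inverse. For each such polynomial $P$, the function $\iota(\mathcal K\iota)^{-1}P\in\mathcal V$ has the same values and gradients as $P$ at $x^1,\dots,x^M$. Its norm is at most a constant times that of $P$.

Second, some $u^0\in\mathcal V^n$ is close to $0$ on $Q$ and close to $\pm e_1,\dots,\pm e_n$ at $2n$ points of $[0,2]^r\setminus Q$. Then $H=\sigma(u)$ satisfies (b) for all $u$ near $u^0$.

Draw the preactivations $u_1,\dots,u_n$ of layer $D-1$ independently and uniformly from small balls in $\mathcal V$ around $u^0_1,\dots,u^0_n$. Choose the remaining weights generically. The network is almost surely irreducible, and we show that it almost surely satisfies (a). For a unit vector $\nu$ and $0<\delta<1$, put
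\[
\phi=\nu\cdot H,\qquad\Sigma=\{x\in Q:|\nabla\phi(x)|\le\delta\}.
\]

\emph{Step 2: a large set contains many good tuples.} Suppose that $\vol\Sigma\ge\delta^3$, and let $Z$ be uniform on $\Sigma$. Let $\mathsf h_i$ be the conditional differential entropy of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Then $\mathsf h_i\le0$ and $\sum_i\mathsf h_i\ge3\log\delta$. So there is a set $J$ of $\lfloor r/2\rfloor$ indices with $\mathsf h_i\ge(6/r)\log\delta$. Apply Gibbs' inequality with the density on $[0,1]$ proportional to $|t-c|^{-1/2}$, whose normalizing constant is at most $3$. For $i\in J$ and any function $c$ of $Z_1,\dots,Z_{i-1}$, it gives
\begin{equation}\label{eq:gibbs}
\E\log|Z_i-c|\ge(12/r)\log\delta-2\log3 .
\end{equation}

Order the multilinear monomials $x_S=\prod_{i\in S}x_i$ by the value of $\sum_{i\in S}2^i$. Let $S\subset J$ have size $k$, and let $P$ be $x_S$ plus a combination of earlier monomials. With $i=\max S$ we can write $P=P'x_i+P''$, where $P'$ and $P''$ depend only on $x_1,\dots,x_{i-1}$, and $P'$ is $x_{S\setminus\{i\}}$ plus earlier monomials. Induction and \eqref{eq:gibbs} give $\E\log|P(Z)|\ge\frac14\log\delta-C$. By Jensen's inequality, $\E P(Z)^2\gtrsim\delta^{1/2}$.

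The Gram determinant of the $M$ monomials $x_S$ with $S\subset J$, $|S|=k$, is therefore at least a constant times $\delta^{M/2}$. Let $\Delta_J(x^1,\dots,x^M)$ be the determinant of their values at $M$ points. At independent copies of $Z$, the expectation of $\Delta_J^2$ is $M!$ times the Gram determinant. Since $\Delta_J$ is bounded, there is $c>0$ with $\Prob(\Delta_J^2\ge c\delta^{M/2})\gtrsim\delta^{M/2}$. Call a tuple \emph{good} if $\Delta_J^2\ge c\delta^{M/2}$ for some $J$. We have shown that
\begin{equation}\label{eq:good}
\vol\Sigma\ge\delta^3\quad\Longrightarrow\quad\vol\{\text{good tuples in }\Sigma^M\}\gtrsim\delta^{7M/2}.
\end{equation}

\emph{Step 3: a good tuple rarely lies in $\Sigma^M$.} Fix $\nu$ and a good tuple. Apply Gram--Schmidt to its $M$ vectors of monomial values. This gives polynomials $P_i$ of degree $k$, with unit coefficient vectors, such that $P_i$ vanishes at $x^1,\dots,x^{i-1}$ and $\prod_iP_i(x^i)^2=\Delta_J^2$. By Step 1 there are bounded $v_{ia}\in\mathcal V$, for $i\le M$ and $a\le r$, with the same values and gradients at these points as $P_i(x)^2(x-x^i)_a$.

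Choose $j$ with $|\nu_j|\ge n^{-1/2}$, and replace $u_j$ by $u_j+\sum_{i,a}t_{ia}v_{ia}$, where each $t_i\in[-1,1]^r$. Then $\nabla\phi(x^i)$ depends only on $t_1,\dots,t_i$. It is affine in $t_i$, with linear part $\nu_j\sigma'(\xi)P_i(x^i)^2$ times the identity, where $\xi$ is bounded and independent of $t_i$. The set of $t$ for which all $x^i\in\Sigma$ thus has volume at most a constant times
\[
\prod_i\big(\delta/P_i(x^i)^2\big)^r\lesssim\delta^{rM/2}.
\]
This holds uniformly for $u_j$ in any fixed ball of $\mathcal V$. Integrating over a large ball and using translation invariance, we see that the tuple lies in $\Sigma^M$ with probability $O(\delta^{rM/2})$. By Fubini's theorem, Markov's inequality and \eqref{eq:good},
\[
\Prob(\vol\Sigma\ge\delta^3)\lesssim\delta^{(r-7)M/2}\le\delta^{n+1}.
\]
For each dyadic $\delta$, take a union bound over a $c\delta$-net of unit vectors $\nu$, of size $O(\delta^{-n})$. The gradient $\nabla\phi$ is Lipschitz in $\nu$. So the Borel--Cantelli lemma gives, almost surely, a constant $C$ such that
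\begin{equation}\label{eq:grad}
\vol\{x\in Q:|\nabla(\nu\cdot H)(x)|\le\delta\}\le C\delta^3\qquad\text{for all unit }\nu\text{ and all }\delta>0 .
\end{equation}

\emph{Step 4: proof of (a).} The gradient and Hessian of $\phi$ are bounded on $Q$, uniformly in $\nu$. For each dyadic $\delta\lesssim1$, divide $Q$ into cubes of side comparable to $c\delta$, with $c$ small. Keep the cubes that meet $\{\delta/2<|\nabla\phi|\le\delta\}$. On each of them $|\nabla\phi|\le2\delta$, so by \eqref{eq:grad} there are $O(\delta^{3-r})$ of them. On each of them some fixed partial derivative of $\phi$ has absolute value at least a constant times $\delta$, so the set $\{|\phi-t|\le\e\}$ occupies volume $O(\delta^{r-2}\e)$ there. These cubes contribute $O(\delta\e)$ in total. The set where $\nabla\phi=0$ is null, and summing over dyadic $\delta$ proves (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
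Necessity is Theorem \ref{thm:wide}. Conversely, let $\theta_0$ be irreducible, and take a bounded $h$ with $\|h\|>0$ that is orthogonal to $\nabla_\theta f_{\theta_0}$. We prove \eqref{eq:prox} for networks with the architecture of $\theta_0$ as in Lemma \ref{lem:crit}. There is now no extra neuron, so the term $\kappa_ns_n$ is absent and the three cases do not arise. This is the argument of \cite[Theorem 2.2]{CS}, with Lemma \ref{lem:limit} supplying strong identifiability up to symmetry.
\end{proof}

\end{document}
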